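# Incremental Expectation Maximization Measured against the Actual Running Time of Batch EM

Claude

*Autonomous unpublished manuscript*

## Abstract

SPIDER-EM finds an $\epsilon$-approximate stationary point of a penalized likelihood with $O(n+\sqrt n\,\Delta/\epsilon)$ per-sample conditional expectations, where $n$ is the sample size and $\Delta$ the initial gap. This gains a factor $\sqrt n$ over the worst case of batch EM, but batch EM often stops long before its worst case. We determine how much of the gain survives. Suppose that batch EM stops within $K$ iterations, even when each E-step is perturbed by $\delta\le\sqrt\epsilon/100$. Up to logarithmic factors, the optimal number of conditional expectations is then
$$n+\min\Big\{nK,\ \frac{\sqrt{nK\Delta}}{\delta},\ \frac{\sqrt n\,\Delta}{\epsilon}\Big\}.$$
The lower bound holds for all randomized algorithms, with any finite number of M-steps, on Gaussian regression models with a bounded penalty. For $\delta=0$, nothing improves on the better of batch EM and the SPIDER-EM guarantee. For $\delta\asymp\sqrt\epsilon$, that guarantee improves to $\sqrt{nK\Delta/\epsilon}$ and no further.

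## 1 Introduction

Consider $n$ observations from a latent variable model with complete-data density
$$p(y,z;\theta)=\rho(y,z)\exp\{\langle s(y,z),\phi(\theta)\rangle-\psi(\theta)\},\qquad s(y,z)\in\mathbb R^q .$$
The parameter is estimated by minimizing $F=n^{-1}\sum_i\mathcal L_i+\mathsf R$, where $\mathcal L_i(\theta)=-\log p(y_i;\theta)$ and $\mathsf R$ is a penalty. An iteration of batch EM [5] averages the $n$ conditional expectations $\bar s_i(\theta)=\mathbb E[s(y_i,z)\mid y_i;\theta]$ (E-step), and maps the average to a new parameter (M-step).

Incremental algorithms evaluate only a few $\bar s_i$ per iteration. Examples are iEM [10], Online EM [2], sEM-vr [4] and FIEM [8]. Fort, Moulines and Wai [7] built SPIDER-EM on the estimator of [6]. They proved that it needs $K_{\rm CE}=O(n+\sqrt n\,\Delta/\epsilon)$ conditional expectations and $K_{\rm Opt}=O(\Delta/\epsilon)$ M-steps. The corresponding bound for batch EM is $K_{\rm CE}=O(n\Delta/\epsilon)$.

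The factor $\sqrt n$ thus compares two worst cases. For a user, the relevant baseline is the number $K$ of iterations that batch EM really takes. An iteration of SPIDER-EM costs about $\sqrt n$ conditional expectations, so one may hope to improve its guarantee to $n+\sqrt n\,K$. We show that no algorithm achieves this, and we find the correct bound. Our contributions are as follows.

- We prove a lower bound in terms of $K$ for every randomized algorithm (Theorem 3). The hard models satisfy all the assumptions of [7] with absolute constants, and their E-steps are linear.
- We show that SPIDER-EM with unit steps and adaptive minibatches attains the middle term of the bound (Theorem 2). Batch EM and the original SPIDER-EM attain the other two.
- It follows that the guarantee of [7] is optimal among EM models. It remains a lower bound on models that batch EM solves at only $O(\log n)$ times that cost.

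**Earlier work.** For general finite sums, the rate $\sqrt n\,\Delta/\epsilon$ is optimal under mean-squared smoothness [6, 15]. Peng, Tang and Jia [11] proved that it is optimal under individual smoothness, for all randomized algorithms. This is the closest result to ours, and it does not track the cost of the batch method.

The same paper treats Polyak–Łojasiewicz sums with condition number $\kappa$. For $\kappa\ge\sqrt n$, the complexity is $\sqrt n$ times the usual iteration bound of gradient descent, as the hope above suggests. For bounded $\kappa$, it is $n\log(\Delta/\epsilon)/\log n$. This is the analogue of our first term at $K\asymp\log(\Delta/\epsilon)$. To our knowledge, the dependence on a general $K$ is new for finite sums as well as for EM.

We borrow several tools. Spreading a signal of relative size $n^{-1/2}$ over all components is the idea of [11]. Hiding random directions behind flat regions comes from [14, 3]. The minibatch rule of Algorithm 1 is that of PathVR [16]. What we add is a construction that batch EM crosses quickly and robustly, while every algorithm pays order $n$ per stage.

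**Notations.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. We set $\Gamma=\log(n\Delta/\epsilon)$.

## 2 EM Algorithm, Perturbed Paths and Oracles

As in [7], we work in the expectation space. Set $\bar s=n^{-1}\sum_i\bar s_i$ and
$$\mathsf T(s)=\operatorname*{argmin}_\theta\{\psi(\theta)+\mathsf R(\theta)-\langle s,\phi(\theta)\rangle\},\qquad h(s)=\bar s\circ\mathsf T(s)-s,\qquad W=F\circ\mathsf T .$$
A point $s$ is *$\epsilon$-stationary* if $\|h(s)\|^2\le\epsilon$. The first two assumptions below collect H1–H5 of [7].

**H1.** The parameter set is convex. The $\mathcal L_i$ are finite, the $\bar s_i$ are well defined, and $\mathsf T$ is single-valued on $\mathbb R^q$. The maps $\phi,\psi,\mathsf R,\mathsf T,F$ are continuously differentiable, with $\nabla F=\nabla\psi+\nabla\mathsf R-\nabla\phi^\top\bar s$. The matrix $B(s)=\nabla(\phi\circ\mathsf T)(s)$ is symmetric.

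**H2.** (a) The spectrum of $B(s)$ lies in $[v_{\min},v_{\max}]\subset(0,\infty)$. (b) Each $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz, and $n^{-1}\sum_iL_i^2\le L^2$. (c) The gradient $\nabla W=-Bh$ is $L_{\nabla W}$-Lipschitz. (d) $W(\hat S_{\rm init})-\inf W\le\Delta$.

A *$\delta$-path* is a sequence with $\|S_{k+1}-\bar s\circ\mathsf T(S_k)\|\le\delta$ for all $k$. The next assumption records how fast batch EM is.

**H3.** Every $\delta$-path started at $\hat S_{\rm init}$ satisfies $\|h(S_k)\|^2\le\epsilon/4$ for some $k<K$.

For $\delta=0$, H3 only says that batch EM stops within $K$ iterations. For $\delta\asymp\sqrt\epsilon$, it asks that EM still do so when E-steps are computed to the order of the stopping tolerance.

The next lemma is a perturbed form of the mirror descent view of EM [9].

**Lemma 1.** *Assume H1 and H2(a). If $s'=\bar s\circ\mathsf T(s)+e$, then*
$$W(s')\le W(s)-\tfrac12v_{\min}\|s'-s\|^2+v_{\max}\|e\|\,\|s'-s\| .$$

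By this lemma, H3 always holds with $K=O(\Delta/(v_{\min}\epsilon))$ when $\delta$ is a small enough multiple of $\sqrt\epsilon$.

**Oracle model.** An *E-call* $(i,\theta)$ returns $\bar s_i(\theta)$, and an *M-call* $s$ returns $\mathsf T(s)$. An algorithm knows $n$, $q$, $\hat S_{\rm init}$ and the constants in the assumptions. It chooses its calls and its output as arbitrary measurable functions of past answers and a random seed. All the EM algorithms cited above are of this type.

The *standard constants* are $v_{\min}=1/2$, $v_{\max}=L=6$, and a large absolute value of $L_{\nabla W}$ fixed in Lemma 5. Let $K^\star_{\rm CE}$ be the least budget of E-calls with which some algorithm returns an $\epsilon$-stationary point with probability at least $2/3$, on every model satisfying H1–H3 with the standard constants. The number of M-calls may be any finite number that does not depend on $q$.

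## 3 Complexity Relative to Batch EM

**Algorithm Description.** With unit step size, the SPIDER estimator coincides with the iterate. Algorithm 1 keeps this iterate on a $\delta$-path. We write $\bar s_{\mathcal B}$ for the average of the $\bar s_i$ over a minibatch $\mathcal B$.

> **Algorithm 1.** Set $\ell_\star=\sqrt n\,\delta/\{2L\log(6K)\}$, $\hat S_0=\hat S_{\rm init}$, $\hat S_1=\bar s\circ\mathsf T(\hat S_0)$ and $P=0$. For $k=1,\dots,K$:
>
> 1. Let $\ell_k=\|\hat S_k-\hat S_{k-1}\|$. If $\ell_k\le\frac34\sqrt\epsilon$, return $\hat S_{k-1}$. Otherwise add $\ell_k$ to $P$.
> 2. If $P>\ell_\star$, set $\hat S_{k+1}=\bar s\circ\mathsf T(\hat S_k)$ and reset $P=0$.
> 3. Otherwise draw a minibatch $\mathcal B$ of $b_k=\lceil n\ell_k/\ell_\star\rceil$ independent uniform indices, and set
> $$\hat S_{k+1}=\hat S_k+\bar s_{\mathcal B}\circ\mathsf T(\hat S_k)-\bar s_{\mathcal B}\circ\mathsf T(\hat S_{k-1}).$$

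**Theorem 2.** *Assume H1–H3, with $0<\delta\le v_{\min}\sqrt\epsilon/(6v_{\max})$. With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary point after at most $K$ M-calls and*
$$n+\big\{1+6L\sqrt n\log(6K)\big\}\,\frac2\delta\sqrt{K\Delta/v_{\min}}$$
*E-calls.*

**Lower Bound.** The following theorem is our main result.

**Theorem 3.** *There are absolute constants $n_0,c,C$ such that the following holds. Let $n\ge n_0$, $\Delta\ge16\epsilon$ and $0\le\delta\le\sqrt\epsilon/100$. Suppose that*
$$N_\star:=\min\Big\{\frac K{\log n},\ \frac{\sqrt{K\Delta/n}}{\delta},\ \frac{\Delta}{\sqrt n\,\epsilon}\Big\}\ \ge\ C\,\Gamma .$$
*For every integer $K_{\rm Opt}$ there is a dimension $q$ with this property. Any algorithm making at most $K_{\rm Opt}$ M-calls and $c\,nN_\star$ E-calls fails to return an $\epsilon$-stationary point, with probability at least $9/10$, on some model satisfying H1–H3 with the standard constants.*

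**Corollary 4.** *Let $n\ge n_0$, $\Delta\ge16\epsilon$, $0\le\delta\le\sqrt\epsilon/100$ and $K\ge\log_2(\Delta/\epsilon)$. Then*
$$c\,\Gamma^{-2}\,\mathsf C\le K^\star_{\rm CE}\le C\,\Gamma\,\mathsf C,\qquad \mathsf C=n+\min\Big\{nK,\ \frac{\sqrt{nK\Delta}}\delta,\ \frac{\sqrt n\,\Delta}\epsilon\Big\}.$$

**Proof Sketch.** The hard model contains a chain of $N$ links. In each link, EM travels a distance $r$ along a hidden direction in about $m$ iterations, which lowers $W$ by about $r^2/m$. The E-step multiplies this displacement by the average of $n$ Gaussian matrices. The product has length about $r/\sqrt n$, and it is the key that opens the next link.

Batch EM computes each key as a by-product, and it tolerates errors $\delta$ if $r/\sqrt n\gtrsim\delta$. Any algorithm needs order $n$ E-calls per key. Solving $K\asymp Nm$ and $\Delta\asymp Nn\delta^2/m$ gives $N\asymp\sqrt{K\Delta/n}/\delta$.

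When $\delta\ll\sqrt\epsilon$, a point waiting at an unopened link may already be $\epsilon$-stationary. We therefore add a coordinate, the *clock*, which drifts at speed about $\sqrt\epsilon$. It can be stopped by finishing the first, *fast*, chain. Otherwise it runs on and starts a second, *slow*, chain, whose keys have length of order $\sqrt\epsilon$. Every $\epsilon$-stationary point requires most of the keys of one chain or the other.

## 4 Illustration

The table evaluates the bounds at $\Delta/\epsilon=n^{3/2}$, omitting logarithms.

| $K$ | batch EM | bound of [7] | hoped for | optimal, $\delta=0$ | optimal, $\delta\asymp\sqrt\epsilon$ |
|---|---|---|---|---|---|
| $n^{1/2}$ | $n^{3/2}$ | $n^2$ | $n$ | $n^{3/2}$ | $n^{3/2}$ |
| $n$ | $n^2$ | $n^2$ | $n^{3/2}$ | $n^2$ | $n^{7/4}$ |
| $n^{3/2}$ | $n^{5/2}$ | $n^2$ | $n^2$ | $n^2$ | $n^2$ |

Without robustness, no polynomial gain over batch EM can be guaranteed until $K$ exceeds $\Delta/(\sqrt n\,\epsilon)$. With robustness, the threshold drops to $\Delta/(n\epsilon)$. Beyond it, the guaranteed gain is $\sqrt{nK\epsilon/\Delta}$. This equals $\sqrt n$ only when batch EM is as slow as its worst case.

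## 5 Conclusions

We have determined, up to logarithms, how far the SPIDER-EM guarantee can be adapted to the running time of batch EM. The lower bound uses a high dimension and a nonconvex penalty known only through the M-step, both of which the assumptions of [7] allow. The cases of a fixed dimension and of $\mathsf R=0$ are not settled here.

---

# Supplementary material

## A Proofs of the upper bounds

**Proof of Lemma 1.** Let $\Psi(s)=\max_\theta\{\langle s,\phi(\theta)\rangle-\psi(\theta)-\mathsf R(\theta)\}$. This function is convex and $\phi\circ\mathsf T$ is a continuous selection of its subgradients. Hence $\nabla\Psi=\phi\circ\mathsf T$ and $\nabla^2\Psi=B$.

For $\theta=\mathsf T(s)$ and $\theta'=\mathsf T(s')$, the EM majorization gives
$$F(\theta')-F(\theta)\le(\psi+\mathsf R)(\theta')-(\psi+\mathsf R)(\theta)-\langle\bar s(\theta),\phi(\theta')-\phi(\theta)\rangle .$$
Substitute $\bar s(\theta)=s'-e$ and $(\psi+\mathsf R)(\mathsf T(s))=\langle s,\nabla\Psi(s)\rangle-\Psi(s)$. The right side becomes
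$$-\{\Psi(s')-\Psi(s)-\langle\nabla\Psi(s),s'-s\rangle\}+\langle e,\nabla\Psi(s')-\nabla\Psi(s)\rangle ,$$
and H2(a) concludes. ∎

**Proof of Theorem 2.** We use Pinelis's inequality [12, Theorem 3.4] in Bernstein form. Suppose that a Hilbert-valued martingale starts at $0$, has increments bounded by $\alpha$, and has total conditional variance at most $V$. Then its norm ever reaches $x$ with probability at most $2\exp\{-x^2/(2V+2\alpha x/3)\}$.

Let $e_k=\hat S_{k+1}-\bar s\circ\mathsf T(\hat S_k)$ and $\lambda=2\log(6K)\ge3$. The error vanishes at each full pass. Until the next one, it is a martingale with one increment per sampled index. Since $L_i\le\sqrt nL$, we may take
$$\alpha=2L\ell_\star/\sqrt n=2\delta/\lambda,\qquad V=L^2\ell_\star^2/n=(\delta/\lambda)^2 ,$$
where we used $\ell_k/b_k\le\ell_\star/n$ and $\sum\ell_k\le\ell_\star$ between two full passes. Each of the at most $K$ such martingales reaches $\delta$ with probability at most $2e^{-\lambda/2}=1/(3K)$. So the iterates form a $\delta$-path with probability at least $2/3$.

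On this event, $\big|\ell_k-\|h(\hat S_{k-1})\|\big|\le\delta\le\sqrt\epsilon/6$. By H3 the algorithm returns by iteration $K$, and its output is $\epsilon$-stationary.

Before it returns, $\delta\le v_{\min}\ell_k/(4v_{\max})$. Lemma 1 then shows that $W$ decreases by at least $v_{\min}\ell_k^2/4$ at each step. By Cauchy–Schwarz, the total length $\mathcal P$ of these steps is at most $2\sqrt{K\Delta/v_{\min}}$.

There are at most $\mathcal P/(2\delta)$ such steps and at most $1+\mathcal P/\ell_\star$ full passes. A minibatch costs at most $2+2n\ell_k/\ell_\star$ calls. The total is at most $n+\mathcal P/\delta+3n\mathcal P/\ell_\star$, which is the stated bound. ∎

## B The hard models

We fix a large absolute constant $\Lambda$, then a small one $\eta$, then $n_0$. In Sections B–D, $C$ does not depend on $\Lambda$ or $\eta$, while $C_\star$ may.

### B.1 A random-coefficient regression

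Let $0\prec J_i\prec I$ be symmetric matrices with average $\bar J$. Let $\Phi\ge0$ be smooth and bounded, with $\frac12I\preceq I+\nabla^2\Phi\preceq6I$.

Take $z_i\sim\mathcal N(\theta,I)$ and a response with law $\mathcal N(X_iz_i,I)$, where $X_i=(J_i^{-1}-I)^{1/2}$. All observed responses are zero. Here $s(y,z)=z$, $\phi(\theta)=\theta$ and $\psi=\|\cdot\|^2/2$. The posterior is $\mathcal N(J_i\theta,J_i)$, and $\mathcal L_i(\theta)=\frac12\langle\theta,(I-J_i)\theta\rangle$ up to a constant.

Let $\Psi=\|\cdot\|^2/2+\Phi$, with convex conjugate $\Psi^*$. Choose the penalty $\mathsf R=\Psi^*-\psi$, which is smooth and bounded. Then
$$\bar s_i(\theta)=J_i\theta,\qquad \mathsf T(s)=s+\nabla\Phi(s),\qquad B=I+\nabla^2\Phi .\tag{1}$$
So H1 and H2(a,b) hold with the standard constants.

We start from $\hat S_{\rm init}=0$. Up to a constant, $F(\theta)=\Psi^*(\theta)-\frac12\langle\theta,\bar J\theta\rangle$. We have $W(0)\le\Psi^*(\nabla\Psi(0))=-\Phi(0)\le0$, and Fenchel's inequality gives $\Psi^*(\theta)\ge\langle\bar J\theta,\theta\rangle-\Psi(\bar J\theta)$. Therefore
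$$W(0)-\inf W\le\sup_s\big\{\Phi(s)-\tfrac12\langle s,(\bar J^{-1}-I)s\rangle\big\}.\tag{2}$$

### B.2 Chains

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\sigma(x)=\int_{-\infty}^x\chi(|x'|)\,dx'\in[0,4]$.

A chain has $N$ links and parameters $a>0$ and $m\in[4,\sqrt n/2]$. Set
$$r=a\sqrt n,\qquad g=r/m\ge2a,\qquad\tau=\eta a/10 .$$

**The profile.** Let $u_0(t)=\min\{4(t-1.1\tau)_+,\ t+(r-t)/m,\ 3r\}$ for $t\ge0$, and $u_0(t)=0$ for $t<0$. Define $u(t)=\mathbb E\,u_0(\lambda t)$, where $\lambda$ has mean $1$ and a fixed smooth density supported in $[0.9,1.1]$. Let $U(t)=\int_0^tu$. Then $u$ is smooth and has the following properties.

- **(u1)** $u=0$ on $(-\infty,\tau]$. For $t>0$, we have $0\le u\le\min(4t,3r)$, $0\le u'\le4$ and $|u''|\le C/t$.
- **(u2)** $u(t)-t\le(r-t)/m$ for $t\ge0$, with equality on $[r/2,2r]$.
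- **(u3)** $u(t)-t\ge\frac25\min(t,g)$ on $[2\tau,r/2]$.

For (u1), write $u'(t)=\mathbb E[\lambda u_0'(\lambda t)]$ and move the second derivative onto the density. For (u2), the middle term of the minimum is affine, and it is the smallest on $[0.45r,2.2r]$. For (u3), $u_0(\lambda t)-\lambda t\ge\min(0.5t,\,0.45g)$ on that range.

**The links.** Link $j$ has coordinates $\xi_j=(x_j,p_j)\in\mathbb R^d\times\mathbb R^d$. Its data are a unit vector $w_j$ and $d\times d$ matrices $G_{1j},\dots,G_{nj}$ with average $\bar G_j$. The matrices $J_i$ are block diagonal, with block
$$\begin{pmatrix}\frac12I&G_{ij}^\top\\ G_{ij}&\frac12I\end{pmatrix}$$
on link $j$. Define the *key* $p_j^\star=4r\bar G_jw_j$. We assume
$$\|G_{ij}\|\le\tfrac14,\qquad\|\bar G_j\|\le\tfrac1{4\sqrt n},\qquad\|p_j^\star\|\ge0.3a .\tag{3}$$
In particular $\|p_j^\star\|\le a$. Put
$$t_j=\langle w_j,x_j\rangle,\qquad\chi_j=\chi\Big(\frac{\|\xi_j\|}{\Lambda r}\Big),\qquad D_j=\chi_j\,\chi\Big(\frac{10\|p_j-p_j^\star\|}a\Big).$$
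The contribution of link $j$ to $\Phi$ is
$$\Phi_j=\chi_j\,U(t_j)+\eta a^2\,\chi_j\,D_{j-1}\,\sigma(t_j/a).$$
We call the two summands the *slope* and the *push*. The input $D_0$ is specified next.

### B.3 Two chains and a clock

The model has a fast chain and a slow chain, each with $N$ links, marked by superscripts f and s when needed. It also has a scalar coordinate $\omega$, on which $J_i=1-1/m_{\rm c}$ with $m_{\rm c}=90K$. Thus $q=4Nd+1$. Set
$$D_0^{\rm f}=1,\qquad D_0^{\rm s}=1-\chi\Big(\frac{4\omega}{m_{\rm c}\sqrt\epsilon}\Big),\qquad Z=\frac1N\sum_{j=1}^N\chi_j^{\rm f}\Big\{1-\chi\Big(\frac{4t_j^{\rm f}}{r^{\rm f}}\Big)\Big\},$$
$$\Phi^{\rm c}=8m_{\rm c}\epsilon\;\sigma\Big(\frac\omega{m_{\rm c}\sqrt\epsilon}\Big)(1-Z),\qquad\Phi=\Phi^{\rm c}+\sum_j(\Phi_j^{\rm f}+\Phi_j^{\rm s}).$$
The parameters are required to satisfy
$$m^{\rm s}=\frac{\sqrt n}2,\qquad a^{\rm s}=\frac{200\sqrt\epsilon}\eta,\qquad a^{\rm f}\ge\frac{200\,\delta}\eta,\qquad\frac{200}\eta\le m_{\rm c}\le\frac{\eta N(r^{\rm f})^2}{m^{\rm f}\epsilon}.\tag{4}$$

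**Lemma 5.** *Under (3) and (4), the model satisfies H1 and H2(a–c) with the standard constants. Moreover $\|\nabla_{\xi_j}\Phi\|\le Cr$ on every link, and*
$$W(0)-\inf W\le2N\Big\{\frac{(r^{\rm f})^2}{m^{\rm f}}+\frac{(r^{\rm s})^2}{m^{\rm s}}\Big\}+32m_{\rm c}\epsilon .\tag{5}$$

*Proof.* **First and second derivatives.** We treat the three kinds of terms in turn.

- On the support of $\chi_j$, we have $u\le3r$, $U\le6\Lambda r^2$ and $\|\nabla^k\chi_j\|\le C(\Lambda r)^{-k}$. So a slope has gradient at most $Cr$. Its Hessian is $\chi_ju'(t_j)w_jw_j^\top$ up to an error of norm $C/\Lambda$.
- A push is $\eta a^2$ times bounded factors that vary on scales at least $a/10$. Its gradient is at most $C\eta a$ and its Hessian at most $C\eta$.
- In the fast chain's parameters, $\|\nabla^kZ\|\le C(r\sqrt N)^{-k}$ for $k\le2$. By (4), $\|\nabla^2\Phi^{\rm c}\|\le C\eta$ and $\|\nabla_{\xi_j}\Phi^{\rm c}\|\le Cm_{\rm c}\epsilon/(Nr)\le C\eta g$. The latter gradient vanishes unless $t_j\ge r/4$.

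Each link occurs in at most two of the $\Phi_j$. Hence $\nabla^2\Phi$ is within $C(\Lambda^{-1}+\eta)\le1/2$ of a matrix with spectrum in $[0,4]$, and Section B.1 applies. The gradient bound also follows.

**Assumption H2(c).** The Jacobian of $\nabla W=-Bh$ is $-B\nabla h-\partial_h\nabla^2\Phi$. Here $\partial_h$ is the derivative along the fixed vector $h(s)$. The first term is bounded, so we must bound the second.

Suppose $\|\xi_j\|\le2\Lambda r$. The block of $\mathsf T(s)$ on this link has norm at most $C_\star r$. By (3), the terms of $h$ that involve $\bar G_j$ are at most $C_\star a$. Using the gradient bounds above, we obtain
$$\|h_{\xi_j}\|\le C_\star r,\qquad|\langle w_j,h_{x_j}\rangle|\le C_\star(|t_j|+a),\qquad\|h_{p_j}\|\le C_\star(\|p_j\|+a).$$
The second bound uses $u\le4|t_j|$ and $U\le2t_j^2$. The third uses $\|\nabla_{p_j}\chi_j\|\le C\|p_j\|/r^2$ and $U+m_{\rm c}\epsilon/N\le C_\star r^2$, the clock term being present only in the fast chain. Also $|h_\omega|\le C_\star\sqrt\epsilon$ when $|\omega|\le2m_{\rm c}\sqrt\epsilon$.

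Assign to each factor $f$ in $\Phi$ a size $A$ and a scale $\varrho$:

| factor | $A$ | $\varrho$ |
|---|---|---|
| $U(t_j)$, for $t_j\ge\tau$ | $t_j^2$ | $t_j$ |
| $\chi_j$ and $1-\chi(4t_j/r)$ | $1$ | $r$ |
| $\sigma(t_j/a)$ and $\chi(10\Vert p_j-p_j^\star\Vert/a)$ | $1$ | $a$ |
| functions of $\omega$ | $1$ | $m_{\rm c}\sqrt\epsilon$ |

Consider a point in the support of a product containing $f$. Either $f$ is locally constant there, or the bounds on $h$ show that $h$ moves its argument at speed at most $C_\star\varrho$. Therefore
$$\|\nabla^kf\|+\|\partial_h\nabla^kf\|\le C_\star A\varrho^{-k},\qquad k=0,1,2.$$
The summands of $Z$ involve disjoint coordinates, so $1-Z$ satisfies the same bounds with $A=1$ and $\varrho=r^{\rm f}\sqrt N$.

By the Leibniz rule, $\partial_h\nabla^2$ of a product is at most $C_\star$ times the product of the sizes, divided by the smallest squared scale. Including the prefactors, this is at most $C_\star$ for each slope, for each push and, by (4), for $\Phi^{\rm c}$. Thus $\|\partial_h\nabla^2\Phi\|\le C_\star$. This fixes $L_{\nabla W}$.

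**The gap.** By (3), $2\langle p,\bar G_jx\rangle\le\frac14\|p\|^2+\frac1{4n}\|x\|^2$. So on a link, $\bar J^{-1}-I\succeq\operatorname{diag}\big((1-\frac1n)I,\frac13I\big)$. By (u2), $U(t)\le t^2/2+(rt-t^2/2)/m$ for $t\ge0$. The contribution of a link to (2) is then at most
$$\sup_t\Big\{\frac{rt}m-\frac{t^2}{4m}\Big\}+4\eta a^2\le\frac{2r^2}m .$$
Finally, $\Phi^{\rm c}\le32m_{\rm c}\epsilon$. ∎

## C Perturbed EM on the hard models

Throughout this section we assume (3) and (4). Call link $j$ *settled* if
$$\|\xi_j\|<\Lambda r,\qquad|t_j-r|\le\eta r,\qquad\|p_j-p_j^\star\|\le a/20 .$$

An approximate stationary point is a constant perturbed path. A single lemma therefore controls both EM and the stationary points.

**Lemma 6.** *Fix a chain. Let $(S_k)$ be a $\tau/20$-path that either starts at $0$ or is constant. Suppose that $D_0=1$ along it. Then link $j$ is settled for all $k\ge C_\star j(m+\log n)$.*

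*Proof.* We use the following fact repeatedly. Suppose that $Y_{k+1}\le\gamma Y_k+b$ with $0\le\gamma<1$ and $b\ge0$, and that $Y$ is constant or starts at $0$. Then $Y_k\le b/(1-\gamma)$ for all $k$.

Drop the index $j$, write $\theta=\mathsf T(S_k)$, and mark the next iterate by $+$. By (1),
$$x^+=\tfrac12\theta_x+\bar G^\top\theta_p+e_x,\qquad p^+=\tfrac12\theta_p+\bar G\theta_x+e_p,\qquad\|(e_x,e_p)\|\le\tau/20 .$$

**Step 1: confinement.** Lemma 5 gives $\|\xi^+\|\le\frac34\|\xi\|+Cr$. So $\|\xi\|\le Cr<\Lambda r$, and $\chi_j=1$ near the path. Consequently $\nabla_x\Phi$ is parallel to $w$, and $\|\nabla_p\Phi\|\le C\eta a$.

Next, $\|p^+\|\le\frac12\|p\|+Ca$, so $\|p\|\le Ca$. For $n\ge n_0$, this gives $\|\bar G^\top\theta_p\|\le Ca/\sqrt n\le\tau/20$. It follows that $\|x-tw\|\le\tau/5$, and that
$$t^+=t+\tfrac12\big\{u(t)-t+10\tau D_{j-1}\chi(|t|/a)-\beta\big\}+e',\qquad|e'|\le\tau/10 .\tag{6}$$
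The term $\beta$ comes from $\Phi^{\rm c}$. It satisfies $0\le\beta\le g/10$ and vanishes outside $(r/4,r/2)$. Since $r/4\ge g$, we have $\beta\le\min(t,g)/10$ for $t\ge0$, and $\beta\le u(t)$ for all $t$.

**Step 2: range of $t$.** By (6), $t^+\ge t/2-\tau/10$, so $t\ge-\tau/5$. If $t\le r/2$, then $t^+\le t+g\le3r/4$. If $t\ge r/2$, then (u2) gives
$$t^+-r\le\big(1-\tfrac1{2m}\big)(t-r)+e',\quad\text{with equality if }t\le2r.\tag{7}$$
Applying the fact to $(t-r)_+$ yields $t-r\le m\tau/5\le\eta r/100$.

**Step 3: progress.** Suppose that $D_{j-1}=1$ from some time on.

- While $t\le2\tau$, (6) gives $t^+-t\ge\frac12(10\tau-2\tau)-\tau/10\ge\tau$.
- While $2\tau\le t\le r/2$, (u3) gives $t^+-t\ge\frac3{20}\min(t,g)-\tau/10\ge\frac1{10}\min(t,g)$.

So $t$ reaches $r/2$ within $C_\star(m+\log n)$ steps. By (7) it stays above $r/2$, and after $C_\star m$ more steps $|t-r|\le\eta r$ forever.

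From then on, $\theta_x=x+u(t)w$ satisfies $\|\theta_x-2rw\|\le3\eta r$. Since $\frac12p^\star=2r\bar Gw$, we get
$$\|p^+-p^\star\|\le\tfrac12\|p-p^\star\|+C\eta a .$$
Because $\|p-p^\star\|\le Ca$, after $C$ further steps $\|p-p^\star\|\le a/20$ forever. The link is then settled and $D_j=1$. Induction on $j$ concludes. ∎

**Lemma 7.** *If $\delta\le\sqrt\epsilon/100$, $N(r^{\rm f})^2\le n\Delta$ and*
$$C_\star\{N(m^{\rm f}+\log n)+m^{\rm f}\,\Gamma\}<K,\tag{8}$$
*then H3 holds.*

*Proof.* Consider a $\delta$-path from $0$. Write $S_k^{\rm s}$ and $S_k^{\rm f}$ for its coordinates in the two chains.

**Clock and slow chain.** We show by induction that, for $k\le K$,
$$|\omega_k|\le9k\sqrt\epsilon\le m_{\rm c}\sqrt\epsilon/10,\qquad\|S_k^{\rm s}\|\le4\delta .$$
Near such a point, $D_0^{\rm s}=0$ and $t_j^{\rm s}<\tau^{\rm s}$. By (3), also $D_j^{\rm s}=0$ for $j\ge1$. So every $\Phi_j^{\rm s}$ vanishes locally. Hence $\|S_{k+1}^{\rm s}\|\le\frac34\|S_k^{\rm s}\|+\delta$ and $|\omega_{k+1}|\le|\omega_k|+8\sqrt\epsilon+\delta$, which closes the induction. In particular, $\|h^{\rm s}\|\le4\delta$.

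**Fast chain.** By (4), $\delta\le\tau^{\rm f}/20$. By Lemma 6, all fast links are settled from time $k_0=C_\star N(m+\log n)$ on. Then $Z=1$ locally, so $|h_\omega|=|\omega|/m_{\rm c}\le\sqrt\epsilon/10$.

In the settled region, the EM map of the fast chain is affine. Its matrix is $A=\bar JB$, with $B=I+(1-\frac1m)\sum_jw_jw_j^\top$. This matrix is similar to $B^{1/2}\bar JB^{1/2}$, through a matrix of condition number at most $\sqrt2$. By (3), $B^{1/2}\bar JB^{1/2}$ is within $1/(2\sqrt n)\le1/(4m)$ of $B/2$. Its spectrum therefore lies in
$$\big[\tfrac14,\tfrac34\big]\cup\big[1-\tfrac3{4m},\,1-\tfrac1{4m}\big].$$
It follows that $\sum_{l\ge0}\|A^l(A-I)\|\le\sqrt2\,(3+3)\le9$. With $e_k$ the error of the path, $h^{\rm f}_{k+1}=Ah_k^{\rm f}+(A-I)e_k^{\rm f}$. Hence
$$\|h^{\rm f}_{k_0+l}\|\le\sqrt2\,e^{-l/(4m)}\|h_{k_0}^{\rm f}\|+9\delta .$$
Since $\|h_{k_0}^{\rm f}\|\le Cr\sqrt N\le C\sqrt{n\Delta}$, the first term is at most $\sqrt\epsilon/10$ for $l=Cm\Gamma$. At time $k_0+l<K$, the three parts add up to $\|h\|\le\sqrt\epsilon/5+13\delta\le\sqrt\epsilon/2$. ∎

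**Lemma 8.** *If $s$ is $\epsilon$-stationary and $Z(s)\le1/2$, then the last slow link is settled at $s$.*

*Proof.* We have $h_\omega=-\omega/m_{\rm c}+(1-1/m_{\rm c})\,\partial_\omega\Phi$. Since $D_0^{\rm s}$ is nondecreasing in $\omega$,
$$\partial_\omega\Phi\ge4\sqrt\epsilon\,\chi\big(|\omega|/(m_{\rm c}\sqrt\epsilon)\big).$$
If $\omega<-m_{\rm c}\sqrt\epsilon$, then $h_\omega>\sqrt\epsilon$. If $-m_{\rm c}\sqrt\epsilon\le\omega\le m_{\rm c}\sqrt\epsilon/2$, then $h_\omega\ge-\sqrt\epsilon/2+2\sqrt\epsilon>\sqrt\epsilon$. Both are excluded, so $D_0^{\rm s}(s)=1$.

The constant sequence equal to $s$ is a $\sqrt\epsilon$-path, and $\sqrt\epsilon=\tau^{\rm s}/20$. Lemma 6 applies to it. ∎

## D Each key costs half a pass

For both chains, draw all the data independently. The $w_j$ are uniform on the unit sphere, and the entries of the $G_{ij}$ are $\mathcal N(0,1/(100d))$. As $d\to\infty$, we have in probability
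$$\|G_{ij}\|\to1/5,\qquad\sqrt n\,\|\bar G_j\|\to1/5,\qquad\|p_j^\star\|\to0.4a .$$
So (3) holds with probability tending to one. Off this event, we still define the oracles by (1).

Say that $s$ *touches* link $j\ge2$ of a chain if one of the following holds:

- **(a)** $\|x_j\|\le2\Lambda r$ and $t_j\ge\tau$;
- **(b)** $\|p_{j-1}-p_{j-1}^\star\|\le a/5$.

If $s$ does not touch link $j$, then $\Phi_j$ vanishes near $s$. For a fast link, so does the $j$th summand of $Z$.

**Lemma 9.** *Let $N\ge4$. Consider an algorithm making at most $K_{\rm CE}\le nN/10$ E-calls and $K_{\rm Opt}$ M-calls. With probability tending to one as $d\to\infty$, uniformly over such algorithms, its output touches no link $j>N/2$ of either chain.*

*Proof.* Treat the output as one more M-call. Let $n'=\lfloor n/2\rfloor$. A call is in *phase* $\nu$ if the number of earlier E-calls lies in $[(\nu-1)n',\nu n')$. All calls are in phases $\nu\le1+N/4\le N/2$.

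Define a *censored run*, in which E-calls are answered truthfully. An M-call in phase $\nu$ is answered after deleting all terms of index $j>\nu$ from both chains and from $Z$. Such an answer depends on the data only through the $w_l$ with $l\le\nu$ and the $p_l^\star$ with $l<\nu$.

We show that, with probability tending to one, no M-call of the censored run touches a link whose index exceeds its phase. On that event the censored and true runs coincide, by induction on the calls, and the lemma follows. The numbers of calls and links do not depend on $d$, so it suffices to consider one M-call, one chain and one index $j$.

**Condition (a).** The calls in phases before $j$ are independent of $w_j$. By Chebyshev's inequality, the probability that our call is in such a phase and satisfies (a) is at most $(2\Lambda r/\tau)^2/d$.

Let $\Pi$ be the projection onto the span of the $x_j$-components of the E-calls made before our call and in phases before $j$. The same independence gives $\mathbb E\|\Pi w_j\|^2\le K_{\rm CE}/d$. So $\|\Pi w_j\|^2\le1/3$ with probability tending to one.

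**Condition (b), for link $j+1$.** We must show that a call in a phase $\nu\le j$ is unlikely to satisfy $\|p_j-p_j^\star\|\le a/5$. Condition on the seed and on all the data except this chain's $G_{1j},\dots,G_{nj}$. The M-answers up to phase $j$ do not involve these matrices. They are therefore seen only through adaptively chosen products $G_{ij}x$ and $G_{ij}^\top p$.

Condition also on the answers that precede our call. Then the $G_{ij}$ are independent, and each is a known matrix plus $Q_i\tilde G_iP_i$. Here $\tilde G_i$ has the original law, while $P_i$ and $Q_i$ project orthogonally to the vectors that have multiplied $G_{ij}$ and $G_{ij}^\top$, respectively. This standard fact (see [13] for the symmetric version) follows by induction on the calls. Each answer reveals an orthogonal projection of the remaining Gaussian block, which is independent of the complementary projection.

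Phase $j$ contains at most $n/2$ E-calls. So at least $n/2$ indices $i$ have not been called in that phase. For these indices, $\|P_iw_j\|^2\ge1-\|\Pi w_j\|^2\ge2/3$.

Let $Q$ project orthogonally to the $p_j$-components of all earlier E-calls. Its rank is at least $d-K_{\rm CE}$. Conditionally, $Qp_j^\star$ is Gaussian with covariance
$$\frac{16r^2}{100\,n^2d}\sum_i\|P_iw_j\|^2\;Q\ \succeq\ \frac{4a^2}{75\,d}\,Q ,$$
whereas the queried $p_j$ is fixed. By Anderson's inequality [1], a ball has the largest Gaussian measure when it is centered at the mean. Hence the conditional probability that $\|p_j-p_j^\star\|\le a/5$ is at most the probability that a chi-square variable with $d-K_{\rm CE}$ degrees of freedom is at most $3d/4$. This tends to zero. ∎

## E Proof of the main results in Section 3

**Proof of Theorem 3.** Let $c_1=\eta/720$. We may assume $K\le c_1\Delta/\epsilon$. Indeed, lowering $K$ to $\lfloor c_1\Delta/\epsilon\rfloor$ only strengthens H3. Since $\delta\le\sqrt\epsilon$ and $\log n\le\sqrt n$, it changes $N_\star$ by at most a constant factor.

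Choose a small constant $c_2$, then a much smaller $c_3$, and set
$$N=\lfloor c_3N_\star\rfloor,\qquad m^{\rm f}=\min\Big\{\frac{\sqrt n}2,\ \frac{c_2K}N\Big\},\qquad(r^{\rm f})^2=\frac{\Delta m^{\rm f}}{8N}.$$
The hypothesis on $N_\star$ ensures $N\ge\max(4,\Gamma)$ and $m_{\rm c}\ge200/\eta$. Since $N\le c_3K/\log n$, we have $m^{\rm f}\ge4$. We check the remaining conditions.

*Condition (4).* First, $m_{\rm c}\epsilon\le\eta\Delta/8=\eta N(r^{\rm f})^2/m^{\rm f}$. Second,
$$(a^{\rm f})^2=\frac{\Delta m^{\rm f}}{8nN}=\min\Big\{\frac\Delta{16\sqrt n\,N},\ \frac{c_2K\Delta}{8nN^2}\Big\}\ge\min\Big\{\frac\epsilon{16c_3},\ \frac{c_2\delta^2}{8c_3^2}\Big\}\ge\Big(\frac{200\,\delta}\eta\Big)^2 .$$

*The gap.* In (5), the fast chain contributes $\Delta/4$. The slow chain contributes $4N\sqrt n\,(a^{\rm s})^2\le C_\star c_3\Delta\le\Delta/4$. The clock contributes at most $4\eta\Delta\le\Delta/4$. So H2(d) holds.

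*Assumption H3.* We have $N(r^{\rm f})^2\le n\Delta$. Since $\Gamma\le N$, the left side of (8) is at most $C_\star(2c_2+c_3)K<K$. So Lemma 7 applies.

Thus every realization satisfying (3) is a model satisfying H1–H3 with the standard constants.

Now take any algorithm with at most $nN/10$ E-calls and $K_{\rm Opt}$ M-calls. For $d$ large, with probability at least $9/10$, both (3) and the conclusion of Lemma 9 hold. The output then has $Z\le1/2$. Its last slow link is not touched, and so is not settled. By Lemma 8, the output is not $\epsilon$-stationary. Averaging over the data gives a fixed model satisfying (3) on which the algorithm fails with probability at least $9/10$. ∎

**Proof of Corollary 4.** *Upper bound.* Batch EM gives the term $nK$. Theorem 2 of [7] yields $\mathbb E\|h\|^2\le\epsilon/3$ with $O(n+\sqrt n\,\Delta/\epsilon)$ E-calls under H1–H2. With Markov's inequality, this gives the third term. The middle term is smaller than the third only if $K\le\Delta/\epsilon$. In that case $\log(6K)\le C\Gamma$, and we use our Theorem 2, halting the algorithm if it exceeds its budget.

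*Lower bound.* We first show that $K^\star_{\rm CE}\ge n/10$. Take the regression model of Section B.1 with $q=1$, $X_i=1$ and $\mathsf R=0$. Let all responses be zero except one, which has a uniformly random index and equals $\pm n\sqrt\Delta$ with a random sign.

Then $h(s)=(\pm\sqrt\Delta-s)/2$, and H1–H2 hold. Along a $\delta$-path, $|h(S_k)|\le2^{-k-1}\sqrt\Delta+\delta$, so H3 holds. No point is $\epsilon$-stationary for both signs. With at most $n/10$ E-calls, the special index is found with probability at most $1/10$. The success probability is therefore at most $1/10+1/2<2/3$.

Combining this with Theorem 3 gives $K^\star_{\rm CE}\ge c\,(n+nN_\star)/\Gamma$, whether or not $N_\star\ge C\Gamma$. Finally, $\mathsf C\le(n+nN_\star)\log n$ and $\log n\le\Gamma$. ∎
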